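# Which Scoring Rules Welcome New Candidates? A Classification for Scores of Size $O(m^{2-\varepsilon})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voters have ranked some candidates, and $k$ more candidates are about to join. Can a given initial candidate still be a cowinner? We classify the complexity of this problem, both for $k=1$ and for $k$ in the input, for all polynomial-time scoring rules whose integer scores for $m$ candidates are $O(m^{2-\varepsilon})$. With four or more distinct scores, concavity is the only source of tractability. With fewer, the tractable vectors form an explicit list. The criterion fails at exponent 2 unless $\mathsf P=\mathsf{NP}$. We also prove hardness with one new candidate for all strictly decreasing, strictly convex rules, whatever the size of their scores.

## 1 Introduction

A committee that votes over several weeks often learns of new options after some ballots have been cast. It would like to release the initial options that can no longer win. Chevaleyre, Lang, Maudet, Monnot and Xia [5] formalized this as the possible cowinner problem with new candidates. They settled $K$-approval, showed that Borda and all other concave scoring rules are easy, and found a rule that is hard with a single new candidate. They asked for a characterization of the rules that are hard with one new candidate, and for a general classification like that of Betzler and Dorn [3] for the possible winner problem. Our question is theirs: *for which scoring rules can one tell efficiently who may still win?*

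We answer both versions for rules with scores $O(m^{2-\varepsilon})$. This includes all rules with bounded scores and all rules on the scale of Borda. Purity is not needed, and the number of distinct scores may grow with $m$.

The main obstacle is that a new candidate can be inserted anywhere in *every* vote. The usual reductions adjust the scores by adding complete votes, and here there are none. We replace them by votes whose completions are constrained by a linear inequality, and show that enough such votes exist for every vector that we claim is hard.

Sections 2 and 3 give the definitions and the classification. Section 4 contains the algorithms. Section 5 develops the method for setting scores, which is applied to one new candidate in Section 6 and to several in Section 7. Section 8 treats larger scores. Section 9 discusses related work, and Section 10 lists what remains open.

## 2 Background and notation

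A *scoring vector* is a nonconstant vector $s=\langle s_1,\dots,s_m\rangle$ with $s_1\ge\dots\ge s_m$. We normalize it so that $s_m=0$ and the entries are coprime integers. Its mean is $\bar s$ and its *gaps* are $d_i=s_i-s_{i+1}$. It has a *descent* at $j$ if $d_{j-1}>d_j$, and it is *concave* if it has no descent. Vectors with two or three distinct values are written
$$\langle 1^\alpha,0^\gamma\rangle,\qquad \langle (a+b)^\alpha,b^\beta,0^\gamma\rangle ,$$
where exponents are multiplicities and $\gcd(a,b)=1$.

A *scoring rule* is a sequence $(s^m)$ of scoring vectors, with $s^m$ computable in time polynomial in $m$. It is *pure* if each vector arises from the previous one by inserting a score, up to normalization.

An instance of PcWNC consists of $n$ unweighted linear orders on $p$ initial candidates, an initial candidate $x^*$, and a number $k\ge1$ in unary. A *completion* of a vote inserts a set $Y$ of $k$ new candidates, and an *extension* completes every vote. Let $S(c)$ be the resulting score of $c$ under $s^m$, where $m=p+k$, and put $\Delta(c)=S(c)-S(x^*)$. The question is whether some extension is *winning*, that is, has $\Delta(c)\le0$ for all $c$. PcWNC(1) is the restriction to $k=1$, and there the new candidate is called $y$.

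The positions of an initial vote are called *seats*. If $\lambda$ new candidates are inserted above seat $i$, its holder *pays* $s_i-s_{i+\lambda}$. The total score of $Y$ is its score when $Y$ is ranked last, plus all payments. Seat $i$ is *active* if $s_i>s_{i+k}$, and *inert* otherwise.

We use the following known results.

* PcWNC is in $\mathsf P$ for concave vectors, for plurality and 2-approval, and for two-valued vectors when $k=1$ [5].
* Integer linear programs with bounded variables are solvable in polynomial time if the constraint matrix is integral and the absolute values in each column sum to at most 2 [7].
* Let $E\subseteq A_1\times A_2\times A_3$, with $|A_i|=n'$ and every element in some triple. Deciding whether $E$ contains $n'$ disjoint triples (3-DM) is $\mathsf{NP}$-complete [9]. Deciding whether it contains $t$ disjoint triples, for a given $t\le n'$, is $\mathsf{NP}$-complete even if every element lies in exactly two triples (3-DM$_2$) [6].

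## 3 The classification

**Definition 1.** A vector is *1-easy* if it is concave, or two-valued, or three-valued with $b\in\{1,a+1\}$.

It is *easy* if it is concave, or two-valued with $\alpha\le2$ or $\gamma\le3$, or three-valued with $b\in\{1,a+1\}$ and one of the following:

* (a) $\beta=\gamma=1$;
* (b) $\alpha=\gamma=1$;
* (c) $\alpha=\beta=1$ and $b=1$;
* (d) $\alpha=1$, $\gamma=2$ and $a\le b$;
* (e) $\beta=2$, $\gamma\le2$ and $a\le b$.

A set of integers is *dense* if, for some $c$, it meets $[M,M^c]$ for all large $M$. Hypothesis (H) says that, for some $\delta>0$, every algorithm for SAT has worst-case time above $2^{n^\delta}$ at all large input lengths $n$.

**Theorem 1.** *Consider a scoring rule with $s^m_1=O(m^{2-\varepsilon})$ for some $\varepsilon>0$. Let $\mathcal H$ be the set of $m$ for which $s^m$ is not easy.*

1. *If $\mathcal H$ is finite, PcWNC is in $\mathsf P$.*
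2. *If $\mathcal H$ is dense, PcWNC is $\mathsf{NP}$-complete.*
3. *Otherwise, assuming (H), it is neither in $\mathsf P$ nor $\mathsf{NP}$-complete.*

*The same holds for PcWNC(1), with "1-easy" in place of "easy".*

The table gives some consequences.

| Vectors, for all large $m$ | $k=1$ | $k$ in the input |
|---|---|---|
| not concave, at least four values, scores $O(m^{2-\varepsilon})$ | $\mathsf{NP}$-complete | $\mathsf{NP}$-complete |
| $\langle5,2,0,\dots,0\rangle$ | $\mathsf{NP}$-complete | $\mathsf{NP}$-complete |
| $\langle3,2,0,\dots,0\rangle$, 4-veto | $\mathsf P$ | $\mathsf{NP}$-complete |
| $\langle3,1,0,\dots,0\rangle$, $\langle2,1,\dots,1,0,0\rangle$, 3-veto | $\mathsf P$ | $\mathsf P$ |

**Corollary 1.** *For a pure rule with boundedly many distinct scores, each of the two problems is in $\mathsf P$ or $\mathsf{NP}$-complete. Assuming (H), this dichotomy fails for some pure rule with scores at most $m$.*

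*Proof:* In the first case the values are eventually fixed, and each multiplicity stabilizes or tends to infinity. Hence $\mathcal H$ is finite or cofinite. For the second, take Borda, but use $\langle m,m-2,m-3,\dots,0\rangle$ when $m\ge4$ is a tower of twos. This rule is pure, and $\mathcal H$ is infinite but not dense. ∎

**Theorem 2.**

1. *PcWNC(1) is $\mathsf{NP}$-complete if the scores are polynomially bounded and, for some $\varepsilon>0$ and a dense set of $m$, the vector $s^m$ has at least four values and a descent at some $j\ge m^\varepsilon$.*
2. *It is $\mathsf{NP}$-complete, with no bound on the scores, if $d_1>\dots>d_{m-1}>0$ for all large $m$. This covers the Dowdall rule $\langle1,\frac12,\dots,\frac1m\rangle$ and the geometric rule $\langle2^{m-1},\dots,2,1\rangle$.*
3. *It is in $\mathsf P$ for the nonconcave rule with gaps $(1,0,m,\dots,m)$, whose scores are below $m^2$.*

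Theorem 1 rests on two statements about individual vectors.

**Proposition 1.** *One polynomial-time algorithm solves all instances whose vector is easy, and all instances with $k=1$ whose vector is 1-easy.*

**Proposition 2.** *For each $\varepsilon\in(0,\frac12]$ there is $\delta>0$ such that the following holds for large $m$. Let $s_1\le m^{1/\varepsilon}$. Suppose that $s_1\le m^{2-\varepsilon}$ or that $s$ has a descent at some $j\ge m^\varepsilon$. If $s$ is not easy, every SAT instance of length at most $m^\delta$ can be transformed, in time polynomial in $m$, into an equivalent PcWNC instance with vector $s$. If $s$ is not 1-easy, one can take $k=1$.*

*Proof of Theorems 1 and 2(1):* Only Theorem 1(3) is not immediate. If $\mathcal H$ is infinite and the problem is in $\mathsf P$, Proposition 2 solves SAT in polynomial time at infinitely many lengths, contrary to (H).

Now suppose that $\mathcal H$ is not dense and that SAT reduces to the problem. Take $\delta$ from (H) and a large $c$. For infinitely many $M$, the set $\mathcal H$ misses $[M,M^c]$. A formula of length $n=M^{\lceil2/\delta\rceil}$ is then mapped to an instance that is covered by Proposition 1 or has fewer than $M$ candidates. In the latter case, dynamic programming over the total scores takes time $n^{O(M)}<2^{n^\delta}$, again contrary to (H). ∎

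## 4 Easy vectors

We prove Proposition 1. Bounded $m$ is handled by dynamic programming, so assume $m\ge7$. If $s_p=s_1$, then $x^*$ wins when $Y$ is ranked last. Together with the results of [5], this leaves the cases of Lemma 1, and cases (b)–(e) with $k,p\ge2$.

### 4.1 Two active seats

**Lemma 1.** *The problem is polynomial for three-valued vectors with $b\in\{1,a+1\}$ and $k=1$, and for $\langle1^{m-3},0^3\rangle$ with $k=2$.*

*Proof:* There are two active seats, an upper and a lower one. In a completion, nobody pays, or the lower seat pays $b$, or in addition the upper seat pays $a$. In the second case $a=b=1$, and the points of $Y$ can be split evenly. So the condition on $Y$ is that the total payment be at most $kS(x^*)$.

Cancelling an upper payment of $x^*$ does no harm. We try every number of lower payments for $x^*$, which fixes $S(x^*)$. Each other initial candidate $c$ must then pay at least a known amount $D_c$. Suppose that $c$ holds the lower seat $\omega_c$ times, and makes $i_c$ upper and $o_c\le\omega_c$ lower payments. We minimize the total payment subject to $ai_c+bo_c\ge D_c$. Note that $i_c$ can be decreased, and $o_c$ increased, without changing anyone else's payments.

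*If $b=1$,* then $i_c\ge i^0_c=\max(0,\lceil(D_c-\omega_c)/a\rceil)$. Passing to $(i_c^0,\max(o_c,D_c-ai_c^0))$ does not increase the payment. So we may replace the constraint by $i_c=i_c^0$ and $o_c\ge D_c-ai_c^0$.

*If $b=a+1$,* let $T_c$ be the least $i+o$ over integers $i\ge0$, $0\le o\le\omega_c$ with $ai+bo\ge D_c$. Put $L_c=D_c-aT_c$. A minimizing pair shows that $L_c\le\min(T_c,\omega_c)$. The constraints $i_c+o_c\ge T_c$ and $o_c\ge L_c$ imply the original one. Conversely, a feasible pair with $o_c<L_c$ can be replaced by $(T_c-L_c,L_c)$, which pays exactly $D_c$.

Use the variables $o_c$, and a 0/1 variable for each vote saying whether its upper seat pays. Then $i_c$ is a sum of vote variables. The only further constraint is that $o_c$ be at least the sum of the variables of the votes where $c$ holds the lower seat. Apart from bounds, every variable occurs in at most two constraints, with coefficient $\pm1$. So [7] applies. ∎

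### 4.2 Several new candidates

**Lemma 2.** *Fix two positions. Suppose that $Y$ holds the first in $T$ votes, the second in $T'$ votes, and at least one of them in $n_Y$ votes. Let $\sum T_y=T$ and $\sum T'_y=T'$. The new candidates can be named so that each $y$ holds these positions $T_y$ and $T'_y$ times if and only if $T_y+T'_y\le n_Y$ for all $y$.*

*Proof:* We need $T+T'-n_Y$ disjoint pairs of positions of different kinds and with different owners. A set containing no such pair has a single kind or a single owner. By König's theorem, the maximum number of pairs is $T+T'-\max(T,T',\max_y(T_y+T'_y))$. ∎

Call $T_y+T'_y$ the *load* of $y$. The condition holds whenever the two largest loads differ by at most one. Moreover, when all other positions have equal scores, dynamic programming over $Y$ decides from $(T,T',n_Y)$ whether all new candidates can respect a given score bound.

**Case (b).** Shift the scores to $\langle a,0,\dots,0,-b\rangle$. Let $x^*$ be first in $t$ initial votes. We may assume that it keeps these places and is never last, so that $S(x^*)=at$. The *excess* of a candidate is its number of initial first places beyond $t$. Let $T$ be the total excess, $\rho=T-kt$ and $h=\lceil a/b\rceil$.

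Suppose first that no candidate with positive excess is last in $h$ or more initial votes. Then $Y$ must take all excess first places. We may assume that it takes no other first place and takes every last place. Lemma 2 decides the instance.

Otherwise let $c$ be such a candidate. We claim that $x^*$ can win if and only if $h\rho\le n$. Necessity is trivial for $h=1$. For $b=1$, every first place beyond the $t$-th needs $a$ last places, and there are at least $\rho$ such first places.

For sufficiency, let $Y$ take all excess first places and all last places. This is enough if $\rho\le0$. If $\rho>0$ is odd, let $c$ keep one excess first place and $h$ last places. Give $t$ first places to each new candidate. Give two of them $\lfloor\rho/2\rfloor$ more each, and split the last places of $Y$ evenly between these two. Each gets at least $h\lfloor\rho/2\rfloor$ last places, and Lemma 2 applies.

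**Case (c).** Here $s=\langle a+1,1,0,\dots,0\rangle$. We may assume that $x^*$ keeps its first places. We guess how many second places it loses, which fixes $\tau=S(x^*)$ and the amounts $D_c$. Suppose that $c$ loses $o_c$ of its $\omega_c$ second places, and loses $i_c$ first places, in $w_c\le i_c$ of which it leaves the top two. We need $ai_c+w_c+o_c\ge D_c$, so
$$i_c\ge i_c^0=\max(0,\lceil(D_c-\omega_c)/(a+1)\rceil).$$

For fixed $(i_c)$ the problem is polynomial. We may take $w_c=\max(0,D_c-ai_c-\omega_c)$, since any further such payment is unnecessary or can be moved to a vote where $c$ is second. Then we minimize $\sum o_c$ as in Lemma 1 and apply Lemma 2.

It suffices to try $i^0$ and the vectors exceeding it by one unit. Take a winning extension with $i\ne i^0$. If $i_c>i^0_c$, we can decrease $i_c$ and adjust $w_c,o_c$ without increasing the total payment. So there are extensions with $T=\sum i_c^0$ and with $T=\sum i_c^0+1$ first places for $Y$, in which no initial candidate beats $x^*$, the set $Y$ scores at most $k\tau$ in total, and $T\le k\lfloor\tau/(a+1)\rfloor$.

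Choose one with $T\not\equiv-1\pmod k$. Deal the first places evenly, and then give each second place to a currently lowest new candidate. No score exceeds $\tau$. At least two new candidates have the smaller number of first places. Their loads differ by at most one, and no load exceeds theirs by more than one. So Lemma 2 applies.

**Case (d).** Shift the scores to $\langle a,0,\dots,0,-b,-b\rangle$. The case $n=1$ is trivial. If $n\ge2$ and $k\ge3$, rotate three new candidates through the nonzero positions; then $x^*$ wins.

Let $k=2$. Let $x^*$ be first in $n_1$ initial votes, last in $n_0$, and elsewhere in $n_2$. Since $a\le b$, we may assume that $x^*$ never pays. Then $S(x^*)=an_1$, and $Y$ is last in the $n_0$ votes. Let $c$ be first in $t_c$ of these votes, and hold one of the last two seats in $v_c$ of the other votes. A necessary condition is that $at_c-bv_c\le an_1$ for all $c\ne x^*$.

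Assume this condition. In the $n_2$ votes, put one new candidate first and the other last, alternating their roles. Then push each $c\ne x^*$ into the last two positions $\min(t_c,v_c)$ times. No initial candidate now beats $x^*$. At most $n_0$ votes are modified, and each modification removes at most one penalty $-b$ from each new candidate. Their penalties in the $n_0$ votes make up for this. Hence $x^*$ wins if $n_2$ is even or $n_1\ge1$.

It also wins if $n_1=0$ and $n_0\ge1$. In that case, let the new candidate with the extra first place be first in a modified vote, if there is one, so that it keeps a spare penalty.

Finally, let $n=n_2$ be odd. If some $c$ is first in a vote and $v_c\ge1$, leave $Y$ last in that vote and argue as for $n_0=1$. Otherwise $Y$ must take all first places, and $x^*$ can win if and only if $a(n+1)\le b(n-1)$.

**Case (e).** We may assume $k<\beta+\gamma$, so $k\le3$. Call a vote *special* if $x^*$ holds seat $\alpha+1$. The *standard* completion puts $Y$ directly below $x^*$, except that in a special vote one new candidate goes first.

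This completion minimizes $\Delta(c)$ for every initial $c$. That is clear for candidates below $x^*$ or tied with it. Any other candidate leads by $a$, and sits at least two seats above $x^*$, which does not have the top score. As $\beta,\gamma\le2$, such a candidate leads by at least $a$ in every completion.

In a standard special vote, one new candidate leads $x^*$ by $a$ and the others trail by $b$. Two such votes can be paired so that nobody in $Y$ leads. In the other standard votes nobody in $Y$ leads. So the standard extension is optimal if the number of special votes is even.

Let this number be odd. Call a completion *helpful* if the vote is special and nobody in $Y$ leads $x^*$, or if the vote is not special and somebody in $Y$ trails $x^*$. A helpful completion of the second kind can be paired with a standard special vote. Thus, if a winning extension contains a helpful completion, we can keep it and make all others standard. If it contains none, the standard completions, suitably named, are at least as good in every vote.

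It therefore suffices to try all extensions with at most one nonstandard vote, choosing the names by dynamic programming. This proves Proposition 1. ∎

## 5 Setting scores without complete votes

Sections 5–7 prove Proposition 2. Throughout, $m$ is large, $s_1\le m^{1/\varepsilon}$ and $N=\lfloor m^{\varepsilon/30}\rfloor$. Matching instances have at most $N-10$ elements and triples in total. Except in Section 7.2, $k\le3$.

Partition the initial candidates into $\{x^*\}$, $\{u\}$, a set $G$ of *guards*, a set $R$ of $N$ candidates that will encode the instance, and a set $F$ of *dummies*. Given weights $\mu,\nu\ge0$, define the *cost* of a completion as
$$\mathrm{pay}(F)-\mu\,\mathrm{pay}(u)-\nu\,\mathrm{pay}(G)+(m-|F|+\mu+\nu|G|)\,\mathrm{pay}(x^*).$$
A completion is *cheap* if it has minimum cost among the completions of its initial vote. When speaking of uniqueness, we identify completions with the same payments. Since the sum of all scores is fixed,
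$$\Phi:=\sum_{c\notin F}\Delta(c)+\mu\Delta(u)+\nu\sum_{c\in G}\Delta(c)=\text{constant}+\text{total cost}.\tag{1}$$
The first sum includes $Y$, and the constant depends only on the initial profile. A winning extension has $\Phi\le0$.

A *pattern* is a completed vote, and a *mixture* is a probability distribution on patterns. We write $\bar x,\bar u,\bar g,\bar r,\bar y$ for the average scores of $x^*,u,G,R,Y$, omitting $\bar g$ if $G=\emptyset$.

**Definition 2.** A *frame* consists of a partition, weights, and a bounded number of patterns. Let $\mathcal P$ be the set of their images under permutations within $Y,G,R,F$. We require:

* **(F1)** Every vote of $\mathcal P$ is cheap. There is one vector $\pi$, indexed by $\{x^*,u\}\cup R$ and with $\pi_u\ne\pi_{x^*}$, such that passing from any vote of $\mathcal P$ to another cheap completion changes the payments of these candidates by a multiple of $\pi$.
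* **(F2)** The vectors $(\bar y-\bar x,\bar u-\bar x,\bar g-\bar x,\bar r-\bar x)$ of the patterns positively span the whole space.
* **(F3)** If $F\ne\emptyset$, some mixture has $\bar x=\bar y=\bar u=\bar g=\bar r>\bar s$.
* **(F4)** Some pattern gives different scores to two members of $R$.

**Lemma 3.** *For every frame there is a polynomially bounded integer $Q\ge1$ with the following property. Let $v$ be a vector indexed by the candidates outside $F$ that is either*

1. *divisible by $Q$, zero at $x^*$, and constant on $Y$ and on $G$; or*
2. *given as an integer combination of the $\Delta$-vectors of votes of $\mathcal P$.*

*If $B$ and the numbers describing $v$ are polynomially bounded, one can construct in polynomial time a profile of votes from $\mathcal P$ with $\Delta=v$ outside $F$ and $\Delta\le-B$ on $F$.*

*Proof:* Applying all combinations of cyclic shifts of $Y,G,R,F$ to a vote of $\mathcal P$ gives a block of at most $m^4$ votes, whose $\Delta$-vector is constant on each class. There are boundedly many such vectors, of bounded dimension and with polynomially bounded integer entries.

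By (F2) and Cramer's rule, there is a polynomially bounded $Q_0$ such that polynomially many blocks realize $\pm Q_0$ on any one of $Y,\{u\},G,R$, and zero on the others. Likewise, by (F3), polynomially many blocks realize zero outside $F$ and a negative value on $F$. Copies of this last profile enforce the bound on $F$.

For $W\in\mathcal P$, take $Q_0$ copies of its block, cancel their $\Delta$-vector outside $F$, and remove $W$. This realizes the negative of the vector of $W$, which proves (2).

Let $W$ give scores differing by $e>0$ to two members of $R$. Comparing $W$ with the vote in which they are exchanged, we can transfer $e$ points between any two members of $R$. So $Q=NeQ_0$ works for (1). ∎

**Definition 3.** A *template* is an initial vote with three or four marked seats, held by dummies (by guards if $F=\emptyset$). Whenever their holders are exchanged with members of $R$, the following must hold.

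* All cheap completions make the same fixed payments outside the marked seats.
* One cheap completion, called *closed*, makes no payment at the marked seats. Another, called *open*, makes the largest possible payment at each of them, and these payments are positive.
* If a collection of cheap completions pays, at every marked seat, the same total as $t$ open ones, then $t$ of them are open and the rest are closed.

The last condition holds if a payment at the highest marked seat forces the completion to be open.

**Lemma 4.** *Given a frame and a template, 3-DM reduces to PcWNC with vector $s$.*

*Proof:* Put $L=6Q$. We first make all counts divisible by $L$. Add two elements $z_i^+,z_i^-$ to each $A_i$. For each original element $z$, add $L-1$ copies of the triple formed by $z$ and two plus elements. Then add copies of the triple formed by $z$ and two minus elements until the degree of $z$ is divisible by $L$. The degrees of the three plus elements are congruent modulo $L$, and so are those of the minus elements. Add all-plus and all-minus triples to make these degrees divisible by $L$.

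Give each original element the *quota* $L$, each plus element its degree, and each minus element $0$. Some selection of triples meets all quotas exactly if and only if the original instance has a perfect matching. Let $t$ be the sum of the quotas in $A_1$. If there are four marked seats, append a common fourth element, with quota $t$, to all triples.

Identify the elements with members of $R$. For each triple, create a vote by moving its elements to the marked seats of the template. The quotas determine the scores outside $F$ that would result from opening an exact selection and closing the other votes, with the names in $Y$ rotated evenly. These scores are divisible by $Q$. By Lemma 3, add padding votes so that all candidates outside $F$ would then tie, and no dummy could beat $x^*$. Delete $Y$ from the padding votes. An exact selection gives a winning extension.

Conversely, payments from $R$ to $Y$ do not change $\Phi$, so extensions using only cheap completions have $\Phi=0$. By (1), a winning extension uses only cheap completions and has $\Delta=0$ outside $F$. By (F1) and $\Delta(u)=0$, the total padding payments of $x^*$ and of each member of $R$ are the intended ones. So in the other votes each element pays exactly the amount corresponding to its quota. By Definition 3, the open votes form an exact selection. ∎

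## 6 Hardness with a single new candidate

In this section $s$ is not concave and has at least three values, and $k=1$. (Lemma 5 is stated more generally, for later use.) A completion makes a suffix of the seats pay, with seat $i$ paying $d_i$.

We call the weights *steep* if $\mu\gg\nu\gg1$, so that cheap completions minimize first $\Delta(u)$, then $\sum_G\Delta(c)$, and then the remaining cost. A mixture is *balanced* if $\bar x=\bar y=\bar u$. When $G=\emptyset$, condition (F2) holds if the pairs $(\bar y-\bar u,\bar u-\bar x)$ positively span the plane, and $\bar r-\bar x$ takes both signs on balanced mixtures. Seats not mentioned are held by dummies.

### 6.1 Four frames

Suppose that the top score occurs $\alpha\ge N^3/3$ times, with $m-\alpha\ge2$. Put $a=d_\alpha$, and call $s_1$ minus a score a *penalty*. The first active seat is $h=\alpha-k+1$. In the *home vote*, $x^*,u,R,G$ fill the seats before $h$, and $F$ fills the other $m-\alpha$ seats. Patterns are obtained from it by exchanging some candidates with dummies. Use steep weights.

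A *sink* is a mixture of boundedly many uniquely cheap patterns in which $x^*$ has average penalty $e\ge a$, both $u$ and $Y$ have smaller average penalty, $R$ has none, and $G$ has total penalty at most $a$.

**Lemma 5 (flat top).** *For $k\le3$, a sink yields a frame. For $k=1$ and nonconcave $s$, a sink exists.*

*Proof:* Add four patterns:

1. the home vote;
2. $u$ on seat $h$;
3. a guard on seat $h$ and a member of $R$ on seat $p$;
4. a guard on seat $h$.

In the first, nobody pays. In the others $Y$ is on top, which is the only way to make seat $h$ pay. Each is uniquely cheap, and the third gives (F4).

Give the sink weight 1. Positive weights on the first three patterns bring the penalties of $Y,u,R$ to $e$, with the third weight at most $N$. A weight of at least $|G|e/a-N-1>0$ on the fourth brings $G$ to $e$. Perturbing these weights reaches every nearby penalty vector, so (F2) holds. In the fourth pattern the average penalty of $F$ is at least $a/2$. Hence $F$ receives more than $e$, which gives (F3).

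For $k=1$, take a descent $j$. Put $x^*$ on seat $j$, put $u$ on seat $j-1$ if $d_j>0$, and put a guard on seat $h$ unless $u$ is there. The unique cheap completion has $y$ on top, and it is a sink. ∎

**Lemma 6 (plateau).** *Scale the scores so that $s_1=1$. Let $J$ be an interval of $N+2$ seats, starting at $j$, that contains neither $p$ nor either of the last two active seats. Suppose that $s_i,s_{i+1}\in[\ell-\xi,\ell]$ for all $i\in J$, where $\ell\ge\bar s$. Let $h<j$ be a seat, other than the last active one, with $d_h>d_j$. If $\theta=s_h-\ell>0$ and $\xi\le\theta^3/(10N)$, there is a frame with $G=\emptyset$ and $\mu>0$.*

*Proof:* Put $u$ on seat $h$, $x^*$ on seat $j$, and $R$ on $N$ of the other seats of $J$. The last active seat and all seats before $h$ hold dummies. So in a cheap completion either nobody pays, or exactly the seats from $h$ on pay. The latter costs $c_0-\mu(d_h-d_j)$, where $c_0>0$ depends on the placement of $R$ but not on $\mu$.

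In the pattern *Up*, $R$ omits a seat of smallest gap, and the seats from $h$ on pay. In *Down*, $R$ omits a seat of largest gap, and nobody pays. Choose $\mu(d_h-d_j)$ midway between the two values of $c_0$. If these values differ, both patterns are uniquely cheap. Otherwise the $N+1$ gaps are equal, and (F1) holds with $\pi$ constant on $R$.

In a pattern *Low*, $u$ holds seat $p$, the new candidate is directly above it, and $x^*$ and $R$ are placed as before. We use two variants: in one, $x^*$ is moved to seat 1; in the other, a member of $R$ is. Both are uniquely cheap, provided that the last active seat before $p$ is not held by a member of $R$. This fails only for the second variant when $s=\langle a+b,b,\dots,b,0\rangle$, which we treat at the end.

The pairs $(\bar y-\bar u,\bar u-\bar x)$ of Up, Down and Low are
$$(d_h,\ s_{h+1}-s_{j+1}),\qquad(-s_h,\ s_h-s_j),\qquad(s_p,\ -x_0),$$
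with $x_0=1$ or $x_0=s_j$ according to the variant. If $x_0>0$, they positively span the plane. Indeed, cancelling the second coordinate by Low leaves a positive first coordinate for Up and a negative one for Down. If $x_0=0$, Low is itself balanced. So each variant gives a balanced mixture.

Its weights satisfy $\theta t_D\le t_L$, since $\bar u=\bar x$, and $\theta t_U\le t_D+t_L$, since $\bar y=\bar x$. Hence $t_L\ge\theta^2/4$. In the first mixture, $\bar x\ge\ell-\xi+\theta^3/4$ and $\bar r\in[\ell-\xi,\ell]$. In the second, $\bar r\ge\ell-\xi+\theta^3/(4N)$ and $\bar x\in[\ell-\xi,\ell]$. This gives (F2). Both mixtures have $\bar x+\bar r>2\ell$, which gives (F3). The second variant gives (F4).

For $\langle a+b,b,\dots,b,0\rangle$, modify the second variant by putting $u$ in $J$ and $y$ last. It is then uniquely cheap. Mixed with Up, it is balanced at a weight of at least $\theta$, so the same estimates hold. ∎

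**Lemma 7 (descent).** *Suppose that $s$ has a descent at $j$, and that the scores in positions $j-2N,\dots,j+2N$ exceed $\bar s$ and lie within a factor $1+\frac1{2N}$ of each other. Then there is a frame with $G=\emptyset$ and $\mu>0$.*

*Proof:* Keep $u$ on seat $h=j-1$. The *high* placement of $R$ uses $N$ of the seats $h-N-2,\dots,h-2$, avoiding the last active seat before $h$. The *low* placement uses the seats $j+1,\dots,j+N-1$ and $p$. The patterns are:

* A: $x^*$ on seat $h-1$, either placement, and the seats from $h$ on pay;
* B: $x^*$ on seat $j$, either placement, and the seats from $h$ on pay;
* C: $x^*$ on seat $j$, high placement, and nobody pays.

Define $\mu$ by $\mu(d_h-d_j)=s_{j+1}+(m-|F|)d_j$. With the high placement, B and C are the two cheap completions of one vote, and both cost zero. Pattern A has negative cost if $d_j>0$. If $d_j=0$, it has the same tie as B, with the same vector $\pi$. With the low placement, either $R$ is on inert seats and nothing changes, or the cost becomes negative and the completion is uniquely cheap. This proves (F1).

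The pairs $(\bar y-\bar u,\bar x-\bar u)$ of A, B and C are
$$(d_h,\ s_{h-1}-s_j),\qquad(d_h,\ -d_j),\qquad(-s_h,\ -d_h).$$
Their slopes are at least 1, at most 0, and in $(0,1)$ respectively, so they positively span the plane. A balanced mixture has $s_j<\bar x<s_h$, and gives C the weight $d_h/(d_h+s_h)\le\frac12$.

With the high placement, $\bar r\ge s_h$. With the low placement in A and B, one member of $R$ scores zero in these patterns, so
$$\bar r\le\tfrac12\left(1+\tfrac1{2N}\right)s_j+\tfrac12\left(1-\tfrac1N\right)s_j<s_j .$$
Conditions (F2)–(F4) follow. ∎

For the last frame, let $j$ be the last descent, and put
$$H=s_1-s_{j+1},\qquad \Gamma=\max(H,\ s_{j+1}-s_{N+5}).$$

**Lemma 8 (slope).** *Let $\Lambda\ge N+2$ be an integer with $\Lambda>2\Gamma/H$. Suppose that on the seats $t-4\Lambda,\dots,t+4\Lambda$ the scores exceed $\bar s$, and the gaps are nondecreasing and lie in $[d,2d]$ for some $d>0$. Then there is a frame with $|G|=2$ and steep weights.*

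*Proof:* Put $x^*$ on seat $t$, one guard on seat $t+1$, and $y$ between them. Put each of $u$, the second guard and $R$ either among the first $\Lambda$ or among the last $\Lambda$ seats of the interval. This gives eight patterns.

They are uniquely cheap. Moving $y$ cannot decrease $\Delta(u)$, because the gaps are nondecreasing. Lowering $y$ increases the score of the first guard. Raising $y$ makes $x^*$ pay $d_t$, while the two guards together pay at most $d_t$ more. Mixtures of these patterns have $\bar y-\bar x=-d_t$, and attain every value of $(\bar u-\bar x,\bar g-\bar x,\bar r-\bar x)$ in $[-\Lambda d,\Lambda d]^3$.

In a ninth pattern, put $u$ on seat $j-1$, $x^*$ on seat $j$, and a guard on the first active seat unless $u$ is there. The rest of $G\cup R$ takes the first free seats. The unique cheap completion has $y$ on top. Here $\bar y-\bar x=H$, and the other differences are at most $\Gamma$ in absolute value.

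Give the ninth pattern weight $d_t$, and the first eight total weight $H$. Then $\bar y=\bar x$. Since $d_t\Gamma<H\Lambda d$, the other differences can take all values near zero. As $\bar y-\bar x$ takes both signs on the patterns, (F2) holds. Condition (F3) follows from
$$H(s_t-\bar s)+d_t(s_{j+1}-\bar s)\ge4\Lambda dH-2dH>0 .$$
Condition (F4) holds because the gaps are positive. ∎

### 6.2 One of the frames always applies

**Lemma 9.** *Under the assumptions of Proposition 2, every nonconcave vector with at least three values has a frame for $k=1$. If it has exactly three values, Lemma 5 or Lemma 6 provides one.*

*Proof:* Put $K=N^5$.

*Suppose that $s_K\le\bar s$.* Scale so that $s_1=1$. The total amount by which scores fall short of $\bar s$ equals the total amount by which they exceed it, which is at most $K(1-\bar s)$. Since $s_m=0$, this gives $1-\bar s\ge1/(K+1)$. It also gives $0\le\bar s-s_i\le\xi:=3K/m$ for $K\le i\le2m/3$.

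Choose $J$ inside this range, avoiding the last two active seats. Let $h$ be the first seat whose gap exceeds that of the first seat of $J$. Some gap before $K$ is at least $1/(K(K+1))>\xi$, so $h<K$ and $s_h\ge1-K\xi$. The seat $h$ is not the last active one, because either it is the first active seat or the first seat of $J$ is active. Lemma 6 applies with $\ell=\bar s$ and $\theta\ge1/(2K)$.

*Suppose that $s_K>\bar s$.* Split the first $K$ positions into $N^2$ blocks of length $N^3$. Since $s_K\ge1$, the scores vary by a factor greater than $1+\frac1{2N}$ in only $O(N\log m)$ blocks. Choose another block, with constant scores if $s$ is three-valued. If it has a descent at distance at least $3N$ from both ends, apply Lemma 7.

Otherwise its inner gaps are nondecreasing. If at least $N^3/3$ of them vanish, we have a run of equal scores above the mean. Apply Lemma 5 if their value is $s_1$. If it is not, apply Lemma 6 with $\xi=0$ and $h$ the first active seat.

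In the remaining case, at least $N^3/3$ consecutive gaps are positive and nondecreasing. They fall into $O(\log m)$ dyadic ranges, so $N^2$ consecutive ones lie within a factor 2. If $\Gamma=H$, Lemma 8 applies with $\Lambda=N+2$.

So let $\Gamma>H$. The last descent is then at most $N+3$, and hence $s_1\le m^{2-\varepsilon}$. The gaps are nondecreasing from that descent on, so
$$1\le H<\Gamma\le(N+4)d_{N+4}\le3Nm^{1-\varepsilon}.$$
For $i=\lfloor m/5\rfloor$ we get $s_1-s_i\le H+id_i\le2id_i$. The earlier scores exceed $s_i$ by at most $2i^2d_i$ in total, and the later ones fall short of it by at least $(m-i)^2d_i/2$. Hence $s_i>\bar s$. Between positions $N+4$ and $i$ there are $\Omega(m/\log m)$ consecutive gaps within a factor 2. Lemma 8 applies with $\Lambda=\lceil7Nm^{1-\varepsilon}\rceil$. ∎

### 6.3 At least four values

By Lemmas 4 and 9, we only need a template. There are at least three active seats. If all non-dummy initial candidates fit on inert seats, put them there and mark the last three active seats.

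Otherwise the frame is not that of Lemma 5, so $|G|\le2$ and all but $O(N)$ seats are active. Put $u$ and $G$ on the last active seats, mark the three preceding active seats, put a dummy on the active seat before those, and place $x^*$ and $R$ higher up.

In both cases the cheap completions differ only in which suffix of the marked seats pays. So Definition 3 is satisfied.

### 6.4 Three values

Let $b\notin\{1,a+1\}$. We reduce from 3-DM$_2$. In the frame of Lemma 9, all non-dummy initial candidates fit on inert seats of a common value $\iota$. Write $[c,c']$ for the vote with $c$ on the upper active seat, $c'$ on the lower one, and the other non-dummies on these inert seats. A star denotes a dummy.

*Adjusting scores.* Add the following uniquely cheap patterns, where $c\in R$ and $g\in G\cup\{u\}$:

* $[*,*]$, $[c,*]$ and $[*,x^*]$, with nobody paying;
* $[g,*]$ and $[u,c]$, with both seats paying;
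* $[*,u]$, with only the lower seat paying.

Subtract $\iota$ from all scores. Let $\mathcal L$ be the group generated by the score vectors of $\mathcal P$ outside $F$, and let $\mathbf e_c$ denote a unit vector.

* If $\iota=b$, then $\mathcal L$ contains $b\mathbf e_y$ and $a\mathbf e_y$.
* If $\iota=a+b$, it contains $(a+b)\mathbf e_y$, $a\mathbf e_u$ and $(a+b)\mathbf e_u+a\mathbf e_y$.
* If $\iota=0$, it contains $b\mathbf e_y$, $(a+b)\mathbf e_u$ (from Down) and $b\mathbf e_u+(a+b)\mathbf e_y$.

By coprimality, $\mathbf e_y\in\mathcal L$ in each case. Therefore $\mathcal L$ contains $\iota\mathbf e_c$ and $(a+b-\iota)\mathbf e_c$ for $c\in R$, and $(b-\iota)\mathbf e_c$ for $c\in\{x^*,u\}\cup G$.

Consider any target in which $x^*,u,G$ always score $\iota$, and all members of $R$ receive the value $b$ from active seats equally often. Up to a constant vector, this target lies in $\mathcal L$, so Lemma 3(2) can cancel it.

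*The votes.* Choose integers $i,o$ with $1\le i<b$ and $ob=ia+1$. Since $b\ne a+1$, we have $i+o\ge3$. The elements of the first $\min(i,3)$ of the sets $A_1,A_2,A_3$ are *suppliers*, and the others are *consumers*. Let $R$ contain all elements, all triples, and one more candidate $w$.

For each triple $e$, create $[e,z]$ for its suppliers $z$ and $[z,e]$ for its consumers $z$. Add votes $[e,w]$ and $[*,e]$ until $e$ holds the upper seat $i$ times and the lower seat $o$ times. Prescribe the following payments:

* a triple makes $i$ upper payments;
* a supplier makes one lower payment;
* a consumer pays in all but one of the votes where it holds the upper seat;
* $w$ pays in all votes $[c,w]$ with $c\in R$.

By adding votes $[z,w]$ for consumers $z$, and $[*,c]$ for the other members $c$ of $R$, we equalize the number of times each would receive $b$. Now pad so that all non-dummies tie if $R$ pays as prescribed and $y$ receives the prescribed total plus $|E|-t$. Keep the dummies low, and delete $y$ from the padding.

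*Correctness.* Given $t$ disjoint triples, let each of them make its $i$ upper payments. Let every other triple make $o$ lower payments, including those in its consumers' votes; it overpays by 1. The suppliers, the consumers and $w$ can then pay exactly as prescribed, and $x^*$ wins.

Conversely, cheap extensions have $\Phi=-(|E|-t)$. So by (1), in a winning extension,
$$(\text{cost above the minimum})+\sum_{c\in R}|\Delta(c)|\le|E|-t<N .$$
In every pattern, changing the payment of $x^*$ costs more than $N$, so this does not happen. Every pattern has at most one member of $R$ on an active seat, and changing its payment costs at least 1.

Call $c\in R$ *exact* if it pays as intended in every padding vote, and pays its prescribed total in the other votes. At most $|E|-t$ members of $R$ are inexact. Since $i<b$ and $\gcd(a,b)=1$, an exact triple makes all $i$ upper payments and no lower one. An element lying in two exact triples is therefore inexact: a supplier overpays, and a consumer underpays. Take the exact triples, and delete one for each such element. At least $t$ disjoint triples remain.

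This proves Proposition 2 for vectors that are not 1-easy. ∎

## 7 Hardness with several new candidates

Let $s$ be 1-easy but not easy. If it is three-valued, then $a\ge b/2$, and $a>b$ implies $a\ge2b$.

### 7.1 Two or three new candidates

Set aside the three-valued vectors with $\alpha=\beta=1$. Take $k=3$ for two-valued vectors and $k=2$ for three-valued ones. There are then three or four active seats.

Mark them all, and keep $x^*,u,R$ on inert seats. This is a template. If $\alpha\ge k$, a payment at the first active seat forces all payments to be maximal. Otherwise $\alpha=1$, and the active seats are $1$, $\beta$ and $\beta+1$. Each pays a fixed amount or nothing, and the first two pay only if the third does. It remains to find a frame.

**Case 1: $\alpha\ge N^3/3$.** We give a sink for Lemma 5. If some inert seat has a score below $s_1$, put $x^*$ there and a guard on the first active seat. Otherwise $s$ is three-valued with $\beta,\gamma\le2$.

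* If $\beta=2$, then $a>b$. Put a guard on seat $\alpha$ and $x^*$ on seat $\alpha+1$. The cheap completion has one new candidate above the guard and the other below $x^*$. The penalty of $x^*$ is $a$, and that of $Y$ is $(a+b)/2<a$.
* If $\beta=1$, then $\gamma=2$. Put a guard, $u$ and $x^*$ on the last three seats, in this order. The cheap completion has $Y$ on top, and $u$ and $x^*$ have equal penalties. Add, with a small weight, the pattern in which $x^*$ holds the last seat and nobody pays.

**Case 2: $\alpha=1$, $\beta\ge N^3$ and $a\le b$.** Then $\gamma\ge3$. Take $F=\emptyset$ and $\mu=\nu=0$, and keep $x^*,u,R$ on inert seats. Every completion is cheap, and (F1) holds. There are $\gamma-2$ inert seats of value 0, and at least $N+2$ of value $b$.

Put $\rho=1-\bar s/b$. Then $0<\rho<\gamma/m$, so $(N+2)\rho<\gamma-2$. Hence we can choose, independently and anywhere near $\rho$, the frequencies with which $x^*$, $u$ and the members of $R$ score 0. Ranking $Y$ last or first gives $\bar y=0$ or $\bar y>b$. So $(\bar x,\bar u,\bar r,\bar y)$ covers a neighbourhood of $(\bar s,\bar s,\bar s,\bar s)$, which gives (F2). Boundedly many patterns suffice, since the dimension is bounded. Putting a single member of $R$ on a seat of value 0 gives (F4).

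**Case 3: all other vectors.** Scale so that $s_1=1$, and let $G=\emptyset$. Let $\iota=b$ if $s$ is three-valued with $\beta\ge N^3$, and $\iota=0$ otherwise. Then $\bar s\le\iota+2N^3/m$. In the home vote, $x^*,u,R$ hold inert seats of value $\iota$. Put
$$h=\begin{cases}\alpha-k+1&\text{if }\alpha\ge k,\\ 1&\text{if }\alpha=1\text{ and }a>b,\\ \beta&\text{if }\alpha=1\text{ and }a\le b.\end{cases}$$
Move $u$ to seat $h$. Let Up be the completion with the least payments among those in which $u$ pays, and let Down be the one in which nobody pays. Some dummy pays in Up, so a suitable $\mu>0$ makes exactly these two cheap. Add three uniquely cheap patterns in which nobody pays: the home vote, and its variants with $x^*$ or a member of $R$ on seat 1. Conditions (F1) and (F4) hold.

Measure scores from $\iota$. When nobody pays, $\bar y=-\omega$ with $0\le\omega\le\iota\le\frac23$. In Up we have $\bar y\ge\frac16$ and $0\le\bar u<\bar y$, with $\bar u=0$ if $\iota>0$. In Down $\bar u\ge\frac13$, and seat 1 is worth at least $\frac13$.

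Put $\ell=1/(100N)$. A weight below $0.9$ on Up gives $\bar y=\ell$ and contributes less than $\ell$ to $\bar u$. Positive weights of at most $3\ell$, $3\ell$ and $3N\ell$ on Down and the two variants bring $\bar u,\bar x,\bar r$ to $\ell$. The home vote takes the remaining weight. The same works for all nearby targets, so (F2) and (F3) hold.

### 7.2 The remaining family

It remains to treat $\langle a+b,b,0,\dots,0\rangle$ with $b=a+1$. We reduce from 3-DM$_2$, where $|E|=2n'$. Write $[c,c']$ for a vote starting with $c,c'$. Put $k=4n'$, $\tau=a+2b^2$ and $T=2bk-(4n'-t)$.

* The candidate $x^*$ is first once and second $2b-1$ times, always next to dummies. It scores $\tau$.
* For each triple $e=(z_1,z_2,z_3)$, create $[e,z_1]$, $[e,z_2]$, $[z_3,e]$ and $b-1$ votes $[e,*]$. Then $e$ scores $\tau+b$.
* Add votes $[*,z]$ until each $z\in A_1\cup A_2$ is second $2b+1$ times, and each $z\in A_3$ is second $2b-2$ times. They score $\tau+1$ and $\tau+a$ respectively.
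* Add $2b+T$ votes $[*,w]$ for one more candidate $w$.

Use each dummy at most $b$ times in the top two. Then $O(n')$ dummies suffice, and none exceeds $\tau$. Add candidates that are never in the top two, until $p+k=m$.

Each top-two position taken by $Y$ *evicts* one initial candidate from the top two. A new candidate can hold at most $2b$ such positions, so a winning extension has at most $2bk$ evictions.

Given $t$ disjoint triples, put a new candidate first in their votes $[e,z_1]$ and $[e,z_2]$. Evict the other elements of $A_1\cup A_2$ once each, and evict $w$ exactly $T$ times. Evict every other triple from its vote $[z_3,e]$, taking the first position once for each $z_3$. No initial candidate now exceeds $\tau$. There are $2bk$ evictions, in distinct votes, and $Y$ takes at most $k$ first places. Give each new candidate $2b$ positions, at most one of them a first place. Then $x^*$ wins.

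Conversely, in a winning extension call $e$ *clean* if it is never evicted and nobody is evicted from a vote $[e,*]$. Since $a<b$, a clean triple must lose first place in both $[e,z_1]$ and $[e,z_2]$. The candidate $w$ and the elements of $A_1\cup A_2$ need $T+2n'$ evictions. Each triple that is not clean accounts for one more, and so does each element lying in two clean triples. There are thus at most $|E|-t$ such triples and elements together. As in Section 6.4, there are $t$ disjoint triples.

This completes the proof of Proposition 2. ∎

## 8 Larger scores

*Proof of Theorem 2(2):* We reduce from 3-DM. Take an even $m\ge6n'+10$ and the cyclic order $O=(x^*,y,u,c_1,\dots,c_{m-3})$. Identify the elements with distinct $c_i$, for even $i>6$. For $e\in A_1\times A_2\times A_3$, obtain $O_e$ by exchanging the elements of $e$ with $c_2,c_4,c_6$ respectively.

A cyclic order has $m$ rotations. The one with $y$ first (*up*) and the one with $y$ last (*down*) complete the same initial vote, in which $u$ is first and $x^*$ is last. For $O_e$, call this vote $W_e$. Split the rotations into an odd and an even half, according to the position of $y$. Within a half, each candidate takes every position of one parity, and the exchanges do not alter this parity. So equal numbers of odd and even halves make all candidates tie.

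Choose $n'$ triples that partition the elements, and $|E|-n'$ triples containing each element $z$ exactly $\deg(z)-1$ times. These triples need not belong to $E$. Take the odd halves for the former and the even halves for the latter, and add halves of $O$ to equalize the two numbers. This is the *reference* profile.

Delete $y$, and replace the $|E|$ votes $W_e$ of the chosen triples by the votes $W_e$ with $e\in E$. Every candidate still holds each seat as often as before. Given a perfect matching, complete its votes up and the other $W_e$ down. This reproduces the reference scores, so $x^*$ wins.

Conversely, let $\rho=d_1/d_p>1$, and consider $\mathrm{pay}(u)-\rho\,\mathrm{pay}(x^*)$. In a vote with $u$ first and $x^*$ last, this is maximized exactly by the up and down completions. In every other vote, it is maximized only by the reference completion.

In a winning extension, let $x^*$ and $u$ pay $Z$ and $U$ more than in the reference. Then $Z\le0$, because $x^*$ must reach the mean. Also $U\ge Z$, because $u$ cannot beat $x^*$, and $U\le\rho Z$ by maximality. Hence $Z=U=0$. So all candidates tie, every completion is a maximizer, and the number of up votes is unchanged.

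Suppose that an element $z$ lies in $n_z$ triples $e\in E$ with $W_e$ up. Its payment differs from the reference by $(n_z-1)(d_{i'}-d_i)$, where $i'$ is its seat in those votes and $i\ne i'$ its seat when it is not exchanged. So $n_z=1$ for all $z$, and we have a perfect matching. ∎

*Proof of Theorem 2(3):* If $x^*$ is not on seat 2 and $y$ is above it, moving $y$ directly below $x^*$ increases no $\Delta(c)$. So we may assume that $x^*$ never pays.

Let $x^*$ hold seat 2 in $n_2$ votes, and a later seat in $n_3$ votes. Put $y$ first in the $n_2$ votes, and directly below $x^*$ in all others. This minimizes $\Delta(c)$ for every initial $c$, and gives $\Delta(y)\le n_2-mn_3$. If $n_2\le mn_3$, this extension decides the instance.

Otherwise $n_3<n/m$, so the total penalty of $x^*$ is at most $n(m+1)$. Any nine initial candidates have a combined penalty of at least $21m$ per vote, even with $y$ last. So at most eight of them can reach $x^*$. Dynamic programming over their scores and that of $y$ takes polynomial time. ∎

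## 9 Related work

### 9.1 New candidates

The problem, the algorithm for concave vectors and the results for $K$-approval are from [5]. So is the idea of encoding 3-DM through the limit on the scores of the new candidates, on which our template is modelled. Baumeister, Roos and Rothe [1] extended hardness with one new candidate from $\langle3,2,1,0,\dots,0\rangle$ to $\langle\alpha_1,\alpha_2,1,0,\dots,0\rangle$ with $\alpha_1>\alpha_2>1$. These hardness results for one new candidate are special cases of Theorem 1. Xia, Lang and Monnot [14] treated Bucklin, maximin and Copeland$_0$, and Elkind, Faliszewski and Slinko [8] compared the problem with cloning.

### 9.2 Other classifications

The general possible winner problem [12] is $\mathsf{NP}$-complete for all nontrivial pure rules except plurality and veto [2, 3]. Chakraborty and Kolaitis [4] proved the same when each voter ranks her own subset of the candidates, and Kenig [11] studied partitioned preferences. These models allow complete votes alongside incomplete ones, so their hardness results do not carry over to ours. Lemma 3 plays the role of the score-setting lemma of [3]. A short list of tractable exceptions also appears in the control dichotomy of Hemaspaandra, Hemaspaandra and Schnoor [10]. Making a problem hard only at widely separated sizes, as in Corollary 1, goes back to Ladner [13].

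## 10 Conclusion

For scoring rules with scores $O(m^{2-\varepsilon})$, Theorem 1 answers both questions of [5] by conditions that can be read off the scoring vectors. With four or more distinct scores, their sufficient condition of concavity is the exact boundary.

Three matters remain open. For larger polynomial scores, we do not classify the vectors whose descents all lie in the first $m^{o(1)}$ positions; Theorem 2(3) shows that new tractable rules occur there. For superpolynomial scores, we prove hardness only in the strictly convex case. Finally, we do not classify each fixed $k\ge2$ separately.
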